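# Conditioning Variational Inequalities and Minimax Problems by Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well conditioned a monotone inclusion $b\in A(x)$ can be made by an arbitrarily small change of $b$. In a Hilbert space, for a dense set of $b$ in the interior of the range of $A$, the solution is unique and a small residual $r$ entails an error of order at most $r^{1/3}$, up to a logarithmic factor. The exponent is optimal: on $\ell_2$, there are a cubic polynomial operator and a convex–concave saddle function for which no $b$ does better. For convex minimization, the known exponent is $1$. In a Banach space with a modulus of convexity of power type $q$, we obtain the exponent $1/(2q-1)$, again up to a logarithm, and it is optimal when the space contains $\ell_q$. Consequences are drawn for perturbed variational inequalities and for fixed-point iterations.

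**Key Words.** Conditioners, error bounds, gap functions, monotone operators, nonexpansive mappings, saddle points, tilt perturbations, uniform convexity, variational inequalities.

## 1. Introduction

A conditioner bounds the distance from a point to the solutions of a problem in terms of a quantity that can be observed. For minimization problems, Penot (Ref. 1), continuing the work of Attouch and Wets (Ref. 2), showed that a conditioner yields explicit stability estimates for minimizers, subdifferentials, and metric projections. These estimates are of Stepanov type: they compare one fixed problem with its neighbors. Ref. 1 ends by pointing to parametrized variational inequalities, which Yen (Ref. 3) treated under strong monotonicity. Such results need a conditioner to start from. We ask which conditioners can always be had, if an arbitrarily small linear perturbation, or *tilt*, is allowed.

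For minimization, the answer is known. Stegall's principle (Ref. 4) provides well-posed tilts. The results of Fabian (Ref. 5) and of Borwein and Preiss (Ref. 6), applied to the conjugate function, add a rate. If the space has a modulus of convexity of power type $q$, then, for a dense set of $b$ in the interior of the range of $\partial f$, the solution of $b\in\partial f(x)$ is stable with Hölder exponent $1/(q-1)$. In a Hilbert space, this is the Stepanov property itself. Wang (Ref. 7) has recently gone further in the separable Hilbert case, by proving that continuous convex functions are densely twice Gâteaux differentiable.

Less is known for a general monotone inclusion

$$b\in A(x),\tag{1}$$

a form which covers monotone variational inequalities and convex–concave minimax problems. In a reflexive space, Kenderov's theorem (Refs. 8, 9) shows that the solution is unique and depends continuously on the data at a generic point of the interior of the range of $A$. Preiss and Zajíček (Ref. 10) refined the size of the exceptional set. These theorems give no rate. Mignot's theorem (Ref. 11) gives the exponent $1$ almost everywhere, but only in finite dimensions. We know of no earlier Hölder estimate valid for all monotone operators on an infinite-dimensional space.

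We show that such an estimate exists, and that its exponent is not the one found for minimization. Suppose that the modulus of convexity is of power type $q$, and let

$$\alpha:=1/(2q-1).$$

After a preliminary estimate at a single scale (Section 2), we prove that, for a dense set of $b$ in the interior of the range of $A$, problem (1) has a unique solution and admits near $0$ the conditioner $Cr^{\alpha}(\log(1/r))^{\beta}$, for any prescribed $\beta>1/(q-1)$ (Section 3). Monotonicity is the only assumption on $A$. In a space with no equivalent uniformly convex norm, no positive exponent can be guaranteed.

Section 4 shows that $\alpha$ cannot be increased if the space contains $\ell_q$. Thus the critical exponent is $1/3$ in every infinite-dimensional Hilbert space, and it is $1/(2\max(s,2)-1)$ in $L_s[0,1]$ for $1<s<\infty$. On $\ell_q$, the loss already occurs for minimax problems with a continuously differentiable convex–concave objective. We do not know whether the logarithm can be removed.

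Section 5 applies the main theorem to gap functions and to variational inequalities with perturbed constraints, without strong monotonicity. Section 6 derives a rate of norm convergence for a fixed-point iteration.

Two ideas in the proofs are borrowed. Moving the data along a functional that almost exposes the set of solutions is the device behind Kenderov's theorem. Maximizing repeatedly over points and directions, with summable penalties, comes from Ref. 6 and from Preiss's work on Lipschitz functions (Ref. 12). Here the penalties on the data are one-sided and are adapted to narrower and narrower cones.

## 2. Conditioners of Monotone Inclusions

Throughout, $X$ is a real Banach space, $X^*$ is its dual, and $B(b,r)$ denotes a closed ball. The operator $A:X\rightrightarrows X^*$ is monotone, and

$$S(b):=\{x\in X: b\in A(x)\}$$

is the solution set of (1). Thus,

$$\langle b'-b,x'-x\rangle\ge0,\qquad x\in S(b),\ x'\in S(b').$$

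We call $b$ the tilt, and we denote by $\Omega_A$ the interior of the range of $A$. The multifunction $S$ is bounded on a neighborhood of each point of $\Omega_A$, because a monotone operator is locally bounded on the interior of its domain (Ref. 9).

When $S(b)$ is nonempty, we set

$$\mu_b(r):=\sup\{d(x,S(b)): x\in S(B(b,r))\},\qquad \omega_b(r):=\operatorname{diam}S(B(b,r)).$$

The function $\mu_b$ is the analogue of the canonical conditioner of Ref. 1. It is the smallest nondecreasing function such that

$$d(x,S(b))\le\mu_b(\|a-b\|),\qquad a\in A(x).$$

One has $\mu_b\le\omega_b$, and $\omega_b\le2\mu_b$ if $S(b)$ is a singleton. Given $\theta>0$, we say that $A$ is *conditioned of order $\theta$* at $b\in\Omega_A$ if $\omega_b(r)=O(r^\theta)$ as $r\to0$. The solution is then unique, and we denote it by $x_b$.

Let $2\le q<\infty$ and $1/p+1/q=1$. We say that $X$ is *$q$-convex* if it has an equivalent norm whose modulus of convexity is at least $ct^q$ for some $c>0$. We always use such a norm. Its dual norm satisfies, for some $K>0$,

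$$\|e+f\|^p+\|e-f\|^p\le2\|e\|^p+K\|f\|^p,\qquad e,f\in X^*;\tag{2}$$

see Refs. 13 and 14. A $q$-convex space is reflexive, and every uniformly convex space is $q$-convex for some $q$ (Ref. 13). In a Hilbert space, one can take $p=q=K=2$. We shall use the identities

$$p/q=1/(q-1),\qquad 1-q\alpha=(q-1)\alpha,\qquad (p+1)(q-1)=1/\alpha .$$

In the rest of this section, $X$ is $q$-convex. The following lemma combines monotonicity with (2).

**Lemma 2.1.** Let $\Psi:=\sum_i\lambda_i\|\cdot-f_i\|^p$ be a finite sum, with $f_i\in X^*$, $\lambda_i>0$, and $\sum_i\lambda_i\le3$. Let

$$\Psi^*(x):=\sup_{f\in X^*}\big(\langle f,x\rangle-\Psi(f)\big).$$

Suppose that $b,e,h\in X^*$, $t>0$, $\delta>0$, $x\in S(b)$, and $x'\in S(b+te+h)$ satisfy

$$\max(\Psi^*(x),\Psi^*(x'))\le\langle e,x\rangle-\Psi(e)+\delta .$$

Then, with $C_0$ depending only on $q$ and $K$,

$$\|x'-x\|\le C_0\big(\delta^{1/q}+(\|h\|/t)^{1/(q-1)}\big).$$

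**Proof.** Let $d:=\|x'-x\|$. For each $f\in X^*$, the assumption gives

$$\langle e+f,x'\rangle-\Psi(e+f)+\langle e-f,x\rangle-\Psi(e-f)\le2\langle e,x\rangle-2\Psi(e)+2\delta .$$

By (2), it follows that

$$\langle f,x'-x\rangle-3K\|f\|^p\le2\delta-\langle e,x'-x\rangle .$$

The supremum of the left-hand side over $f$ is $cd^q$, where $c:=\max_{s\ge0}(s-3Ks^p)>0$. By monotonicity, $\langle te+h,x'-x\rangle\ge0$. Hence,

$$cd^q\le2\delta+d\|h\|/t .$$

Therefore $cd^q\le4\delta$ or $cd^{q-1}\le2\|h\|/t$. □

If the size of the residual is prescribed in advance, the lemma gives the exponent $\alpha$ with no loss.

**Proposition 2.1.** There exists $C$, depending only on $q$ and $K$, with the following property. Suppose that $B(\bar b,R)$ is contained in the range of $A$ and that $\omega_{\bar b}(R)\le D$, where $R$ and $D$ are positive numbers. Then, for each $\rho\in\,]0,1]$, there is a ball $B(b,\rho R)\subset B(\bar b,R)$ such that

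$$\omega_b(\rho R)\le CD\rho^{\alpha}.$$

**Proof.** Choose $\bar x\in S(\bar b)$ and replace $S$ by $b\mapsto D^{-1}(S(\bar b+Rb)-\bar x)$. We may thus suppose that $\bar b=0$, $R=D=1$, and

$$S(b)\ne\emptyset,\qquad S(b)\subset B(0,1),\qquad\text{for }\|b\|\le1.\tag{3}$$

Let $t:=\rho^{q\alpha}$, so that $t\ge\rho$. If $t>1/2$, then $\rho^\alpha>1/2$, and $b=0$ is suitable as soon as $C\ge2$.

Suppose that $t\le1/2$. Take $\Psi:=\|\cdot\|^p$. For $\|x\|\le1$, the supremum defining $\Psi^*(x)$ may be restricted to the unit ball, and it lies in $[0,1]$. Hence,

$$m(s):=\sup\{\Psi^*(x): x\in S(B(0,s))\}$$

defines a nondecreasing function from $[0,1]$ into $[0,1]$. The interval $[0,1]$ contains at least $1/(4t)$ nonoverlapping intervals of length $2t$. One of them, say $[s,s+2t]$, satisfies

$$m(s+2t)-m(s)\le4t .$$

Choose $a\in B(0,s)$, $x\in S(a)$, and $e\in X^*$ such that

$$\|e\|\le1,\qquad \langle e,x\rangle-\Psi(e)\ge m(s)-t .$$

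Set $b:=a+te$. Then $B(b,\rho)\subset B(0,s+2t)$. Lemma 2.1 applies to $x$ and to any $x'\in S(B(b,\rho))$, with $\delta=5t$ and $\|h\|\le\rho$. It gives

$$\|x'-x\|\le C_0\big((5t)^{1/q}+(\rho/t)^{1/(q-1)}\big)=C_0(5^{1/q}+1)\rho^\alpha .\qquad\square$$

## 3. Density of Well-Conditioned Tilts

The tilt found in Proposition 2.1 depends on $\rho$, whereas a conditioner requires one tilt for all scales. Iterating the proposition would lose a constant factor at each step. In the proof of our main result, the losses are made summable.

**Theorem 3.1.** Let $X$ be $q$-convex, let $\alpha=1/(2q-1)$, and let $\beta>1/(q-1)$. There exists $C$, depending only on $q$, $K$, and $\beta$, such that every monotone operator $A:X\rightrightarrows X^*$ has the following properties.

(a) Suppose that $B(\bar b,R)$ is contained in the range of $A$ and that $\omega_{\bar b}(R)\le D$, where $R$ and $D$ are positive numbers. Then there is $b\in B(\bar b,R/2)$ such that

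$$\omega_b(\rho R)\le CD\rho^{\alpha}(\log(1/\rho))^{\beta},\qquad 0<\rho\le1/2.\tag{4}$$

(b) The tilts $b$ for which $\omega_b(r)=O\big(r^\alpha(\log(1/r))^\beta\big)$ as $r\to0$ are dense in $\Omega_A$. At each of them, $A$ is conditioned of every order $\theta<\alpha$.

**Proof.** Assertion (b) follows from (a) and from the local boundedness of $S$. To prove (a), we may again suppose that $\bar b=0$, $R=D=1$, and that (3) holds.

*Step 1. Parameters.* Let $\gamma:=\beta(q-1)>1$. For $k\ge0$, set

$$\eta_k:=\eta_0(k+1)^{-\gamma},\qquad \sigma_k:=\tfrac1{14}\,\eta_k^{p+1}2^{-kp},$$

where $\eta_0$ is chosen so that $\sum_k\eta_k=1$. Then $\sigma_0\le1/14$ and $\sigma_{k+1}\le\sigma_k/2$. Let

$$Z:=\{(b,x,e)\in X^*\times X\times X^*: \|b\|\le1,\ x\in S(b)\}.$$

We define inductively functions on $Z$ of the form

$$\Phi_k(b,x,e):=\langle e,x\rangle-\Psi_k(e)-P_k(b),$$

starting from

$$\Psi_0(e):=2\|e\|^p,\qquad P_0(b):=4\|b\| .$$

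Given $\Phi_k$, let $M_k:=\sup_Z\Phi_k$, and choose $z_k=(b_k,x_k,e_k)\in Z$ with

$$\Phi_k(z_k)\ge M_k-\sigma_k .$$

Then set

$$Q_k(h):=\inf_{s\ge0}\big(\eta_ks+2^k\|h-se_k\|\big),$$

$$\Psi_{k+1}(e):=\Psi_k(e)+\eta_k\|e-e_k\|^p,\qquad P_{k+1}(b):=P_k(b)+Q_k(b-b_k-\sigma_ke_k).$$

We have $0\le M_0\le1$ and $\Phi_{k+1}\le\Phi_k$, so that every $M_k$ is finite. The function $Q_k$ is nonnegative and sublinear, and $Q_k(h)\le2^k\|h\|$. It charges little for a displacement in the direction $e_k$, and much for a displacement away from that ray.

*Step 2. Control of the suprema.* We prove by induction that

$$M_{k+1}\ge M_k-7\sigma_k.\tag{5}$$

Suppose that (5) holds for all $k<n$. Then, for $k\le n$,

$$\Phi_n(z_n)\ge M_k-7(\sigma_k+\dots+\sigma_n)\ge M_k-14\sigma_k.\tag{6}$$

For $k=0$, this gives $\Phi_0(z_n)\ge-1$, and hence

$$\|e_n\|-2\|e_n\|^p-4\|b_n\|\ge-1 .$$

It follows that

$$\|e_n\|\le1,\qquad\|b_n\|\le1/2.\tag{7}$$

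For $k<n$, we have $\Phi_k(z_n)\le M_k$ and $\Phi_{k+1}(z_n)\ge\Phi_n(z_n)$. Thus, (6) yields

$$\eta_k\|e_n-e_k\|^p+Q_k(b_n-b_k-\sigma_ke_k)\le14\sigma_k.\tag{8}$$

In particular, $\|e_n-e_k\|\le\eta_k2^{-k}$. Taking $s=1$ in the definition of $Q_k$, we get $Q_k(e_n)\le2\eta_k$. We also have

$$4\|e_n\|+\sum_{k<n}2\eta_k\le6,\qquad 4+\sum_{k<n}2^k\le4\cdot2^n .$$

By sublinearity, therefore,

$$P_n(b_n+te_n+h)\le P_n(b_n)+6t+4\cdot2^n\|h\|,\qquad t\ge0,\ h\in X^*.\tag{9}$$

By (7), the point $b':=b_n+\sigma_ne_n$ lies in the unit ball. Choose $x'\in S(b')$. Monotonicity gives $\langle e_n,x'\rangle\ge\langle e_n,x_n\rangle$. Both penalties added at stage $n$ vanish at $(b',x',e_n)$. Using (9), we obtain

$$M_{n+1}\ge\Phi_n(b',x',e_n)\ge\Phi_n(z_n)-6\sigma_n\ge M_n-7\sigma_n .$$

This completes the induction, and (7)–(9) hold for all $n$.

*Step 3. The limit tilt.* Since $\|e_k\|\le1$ and $\eta_k\le1$, we have $Q_k(h)\ge\eta_k\|h\|$. By (8),

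$$\|b_n-b_k\|\le15\sigma_k/\eta_k,\qquad n>k .$$

The right-hand side tends to $0$. Hence $(b_n)$ converges to some $b$ with $\|b\|\le1/2$, and

$$Q_k(b-b_k-\sigma_ke_k)\le14\sigma_k,\qquad k\ge0 .$$

Fix $k$, and let $r_k:=2^{-k}\sigma_k$. Let $b'\in B(b,r_k)$ and $x'\in S(b')$. Then $\|b'\|\le1$ and $Q_k(b'-b_k-\sigma_ke_k)<16\sigma_k$. By the definition of $Q_k$, we can write

$$b'=b_k+te_k+h,\qquad \sigma_k\le t\le17\sigma_k/\eta_k,\qquad\|h\|\le16\cdot2^{-k}\sigma_k .$$

Inequality (9) gives $P_k(b')-P_k(b_k)\le166\sigma_k/\eta_k$. By the definition of $M_k$, both

$$\Psi_k^*(x')-P_k(b')\qquad\text{and}\qquad\Psi_k^*(x_k)-P_k(b_k)$$

are at most $M_k\le\Phi_k(z_k)+\sigma_k$. Consequently,

$$\max(\Psi_k^*(x_k),\Psi_k^*(x'))\le\langle e_k,x_k\rangle-\Psi_k(e_k)+167\sigma_k/\eta_k .$$

The coefficients in $\Psi_k$ have a sum at most $3$, so that Lemma 2.1 applies. Here

$$167\sigma_k/\eta_k\le12\cdot2^{-kp},\qquad\|h\|/t\le16\cdot2^{-k}.$$

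As $p/q=1/(q-1)$, the lemma bounds $\|x'-x_k\|$ by a multiple of $2^{-k/(q-1)}$. Thus,

$$\omega_b(r_k)\le C_12^{-k/(q-1)},\tag{10}$$

with $C_1$ depending only on $q$ and $K$.

*Step 4. Intermediate radii.* The numbers $r_k=(\eta_k2^{-k})^{p+1}/14$ decrease to $0$. If $r_{k+1}<\rho\le r_k$, then $k+2\le\log_2(1/\rho)$, and

$$2^{-k}=2\,\eta_{k+1}^{-1}(14r_{k+1})^{1/(p+1)}\le2\,\eta_0^{-1}(14\rho)^{1/(p+1)}(\log_2(1/\rho))^{\gamma}.$$

We substitute this in (10). Since $(p+1)(q-1)=1/\alpha$ and $\gamma/(q-1)=\beta$, we get (4) for $\rho\le r_0$. For $r_0<\rho\le1/2$, we have $\omega_b(\rho)\le1$, and it suffices to enlarge $C$. □

For Euclidean spaces, the constants in Proposition 2.1 and Theorem 3.1 do not depend on the dimension.

**Remark 3.1.** Density cannot be replaced by genericity, even on the real line. Let $S$ be the bounded maximal monotone relation obtained by filling the jumps of a bounded increasing function that jumps at every rational. For each $n$, the set of $b$ such that $\omega_b(r)\le nr^{1/n}$ for all $r\in\,]0,1]$ misses a neighborhood of each rational. Hence the tilts with a positive order of conditioning form a meager set.

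Some uniform convexity is necessary in Theorem 3.1, already for minimization. The next statement is close in spirit to the converse results of Refs. 7 and 15; we include its short proof.

**Proposition 3.1.** Suppose that the Banach space $X$ has no equivalent uniformly convex norm. Then there is a proper lower semicontinuous convex function $f$ on $X$ such that $\partial f$ is onto $X^*$ and is conditioned of no positive order at any tilt.

**Proof.** By Enflo's theorem (Ref. 16), there is $\epsilon>0$ such that the unit ball contains dyadic trees of every finite height in which the two successors of each nonterminal node $x_\nu$ have the form $x_\nu\pm y_\nu$, with $\|y_\nu\|\ge\epsilon$.

For $n\ge1$, let $r_n:=2^{-n^2}$ and $\kappa_n:=\epsilon r_n/2$. Take such a tree of height greater than $2n/\kappa_n$, and set

$$g_n(b):=\max_\nu\big(\langle b,x_\nu\rangle-\kappa_n|\nu|\big),$$

where $|\nu|$ is the level of the node, the root having level $0$. Then $|g_n(b)|\le\|b\|$.

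If $\|b\|\le n$, comparison with the root shows that the maximum is attained at a nonterminal node $\nu$. Choose $h$ with $\|h\|=r_n$ and $\langle h,y_\nu\rangle\ge\epsilon r_n$. Testing $g_n(b\pm h)$ at $x_\nu\pm y_\nu$, we get

$$g_n(b+h)+g_n(b-h)-2g_n(b)\ge2\langle h,y_\nu\rangle-2\kappa_n\ge\epsilon r_n .$$

Let $g:=\sum_n2^{-n}g_n$. Summing maximizing nodes with the weights $2^{-n}$ shows that $g$ has a subgradient in $X$ at every point. Hence $g$ is weak\* lower semicontinuous, $g=f^*$ for a proper lower semicontinuous convex function $f$ on $X$, and

$$S(b):=(\partial f)^{-1}(b)=\partial g(b)\cap X$$

is never empty. For $b$, $n$, $h$ as above and $x^\pm\in S(b\pm h)$, the convexity of the other terms of $g$ gives

$$\langle h,x^+-x^-\rangle\ge g(b+h)+g(b-h)-2g(b)\ge2^{-n}\epsilon r_n .$$

Thus $\omega_b(2^{-n^2})\ge2^{-n}\epsilon$ for all large $n$, which excludes every positive order. □

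## 4. Sharpness of the Exponent

We use the Browder–Minty theorem: a continuous monotone map $F$ from a reflexive space into its dual is onto if $\langle F(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ (Ref. 17).

Our two examples rest on the summation operator $W:\ell_1\to\ell_\infty$ given by

$$(W\xi)_k:=\tfrac12\xi_k+\sum_{i>k}\xi_i .$$

It satisfies the discrete form of the classical identity for the Volterra operator,

$$\langle W\xi,\zeta\rangle+\langle W\zeta,\xi\rangle=\Big(\sum_k\xi_k\Big)\Big(\sum_k\zeta_k\Big),\qquad\xi,\zeta\in\ell_1.\tag{11}$$

Let $2\le q<\infty$. For $x\in\ell_q$ and $s\in\mathbb R$, we set

$$w_k(x):=\tfrac12|x_k|^q+\sum_{i>k}|x_i|^q,\qquad j(s):=|s|^{q-2}s .$$

We denote by $\mathbf 1_n$ the $n$th unit sequence, and by $R_n$ the projection onto the coordinates of index at least $n$. Note that $w_n(x)\le\|R_nx\|^q$.

**Proposition 4.1.** The map $F:\ell_q\to\ell_p$ given by

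$$F(x)_k:=w_k(x)\,j(x_k)$$

is a continuous monotone bijection. For $A=F$, there is a constant $C$ such that

$$r^{\alpha}\le\mu_b(r)\le Cr^{\alpha},\qquad b\in\ell_p,\ r>0 .$$

For $q=2$, $F$ is a homogeneous polynomial map of degree three.

**Proof.** The maps $x\mapsto(w_k(x))\in\ell_\infty$ and $x\mapsto(j(x_k))\in\ell_p$ are continuous, and hence so is $F$. Since $q\ge2$, there is $c_q>0$ such that

$$q\,j(s)(s-t)\ge|s|^q-|t|^q+c_q|s-t|^q,\qquad s,t\in\mathbb R .$$

Let $x,y\in\ell_q$, and set $\xi_k:=|x_k|^q-|y_k|^q$. We apply this inequality to $(x_k,y_k)$ with the weight $w_k(x)$, and to $(y_k,x_k)$ with the weight $w_k(y)$. Summing over $k$, we get

$$q\langle F(x)-F(y),x-y\rangle\ge\langle W\xi,\xi\rangle+c_q\sum_k\big(w_k(x)+w_k(y)\big)|x_k-y_k|^q .$$

The first term on the right is nonnegative by (11). Moreover,

$$w_k(x)+w_k(y)\ge2^{1-q}w_k(x-y).$$

A second use of (11) gives, with $c:=2^{-q}c_q/q$,

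$$\langle F(x)-F(y),x-y\rangle\ge c\|x-y\|^{2q}.\tag{12}$$

Thus $F$ is monotone, one-to-one, and onto, and $F^{-1}$ is Hölderian with exponent $\alpha$. This proves the upper estimate.

For the lower estimate, let $x:=F^{-1}(b)$ and $x^n:=F^{-1}(b+r\mathbf 1_n)$. The $n$th coordinate of the equation for $x^n$ gives

$$|b_n+r|=w_n(x^n)|x^n_n|^{q-1}\le\|R_nx^n\|^{2q-1}.$$

Therefore,

$$\mu_b(r)\ge\|x^n-x\|\ge|b_n+r|^\alpha-\|R_nx\| .$$

As $n\to\infty$, the right-hand side tends to $r^\alpha$. □

In particular, Proposition 2.1 is exact on $\ell_q$, up to the value of its constant.

A minimax problem is described by a scalar function, so that one might expect it to behave like a minimization problem. The next result shows that it does not. We identify $\ell_q\times\ell_q$ with $\ell_q$ by means of the norm $(\|u\|^q+\|v\|^q)^{1/q}$, and we write $t_+:=\max(t,0)$.

**Proposition 4.2.** For $u,v\in\ell_q$, let $U:=\|u\|^q$ and $V:=\|v\|^q$, and define $L$ by

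$$qL(u,v):=\sum_kw_k(v)|u_k|^q+\tfrac12\big((U-V)_+\big)^2-\tfrac12V^2+\sum_k2^{-k}\big(|u_k|^q-|v_k|^q\big).$$

Then $L$ is continuously differentiable, strictly convex in $u$, and strictly concave in $v$. For each $b=(f,g)\in\ell_p\times\ell_p$, the function

$$L(u,v)-\langle f,u\rangle+\langle g,v\rangle$$

has a unique saddle point. For the associated operator $A:=(D_uL,-D_vL)$, one has

$$\mu_b(r)\ge(r/2)^{\alpha},\qquad b\in\ell_p\times\ell_p,\ r>0 .$$

**Proof.** By (11),

$$\sum_kw_k(v)|u_k|^q+\sum_kw_k(u)|v_k|^q=UV .$$

Hence,

$$q\big(L(u,v)+L(v,u)\big)=UV+\tfrac12(U-V)^2-\tfrac12(U^2+V^2)=0 .$$

Each term of $L$ is convex in $u$, and the last one is strictly convex. By the antisymmetry just proved, $L$ is strictly concave in $v$, and $A(u,v)=(H(u,v),H(v,u))$, where

$$H(u,v)_k=\big(w_k(v)+(U-V)_++2^{-k}\big)\,j(u_k).$$

This operator is continuous. It is strictly monotone, since $L$ is strictly convex–concave. Moreover,

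$$\langle A(u,v),(u,v)\rangle\ge UV+U(U-V)_++V(V-U)_+=\max(U,V)^2 .$$

Thus $A$ is a bijection. The saddle points of the tilted function are exactly the solutions of $A(u,v)=(f,g)$.

Let $(u,v)$ be this solution, and let $(u^n,v^n)$ be the solution for the tilt

$$\big(f+\tfrac r2\mathbf 1_n,\ g+\tfrac r2\mathbf 1_n\big)\in B(b,r).$$

Set $d_n:=\|(R_nu^n,R_nv^n)\|$. At the point $(u^n,v^n)$, one of the numbers $(U-V)_+$ and $(V-U)_+$ is zero. The $n$th coordinate of the corresponding equation gives

$$\min\big(|f_n+r/2|,\ |g_n+r/2|\big)\le(d_n^q+2^{-n})\,d_n^{q-1}.$$

The left-hand side tends to $r/2$, so that $\liminf_nd_n\ge(r/2)^\alpha$. Since $\mu_b(r)\ge d_n-\|(R_nu,R_nv)\|$, the result follows. □

Together with Theorem 3.1, the first example determines the critical exponent in a large class of spaces.

**Theorem 4.1.** Let $X$ be $q$-convex and contain a subspace isomorphic to $\ell_q$.

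(a) If $0<\theta<1/(2q-1)$, every monotone operator $A:X\rightrightarrows X^*$ is conditioned of order $\theta$ on a dense subset of $\Omega_A$.

(b) There are a maximal monotone operator $A:X\rightrightarrows X^*$ and a number $c>0$ such that, for every $b\in X^*$, problem (1) has a unique solution and $\mu_b(r)\ge cr^{1/(2q-1)}$ for all $r>0$. This operator is conditioned of no order $\theta>1/(2q-1)$ at any tilt.

**Proof.** Assertion (a) is contained in Theorem 3.1. For (b), let $J:\ell_q\to X$ be an isomorphic embedding, and let $F$ be as in Proposition 4.1. The map

$$S:=J\circ F^{-1}\circ J^*$$

is monotone and continuous on the whole of $X^*$. Hence it is maximal monotone, and so is $A:=S^{-1}$.

There are $c_1,c_2>0$ such that $J^*(B(0,1))\supset B(0,c_1)$ and $\|Jx\|\ge c_2\|x\|$ for all $x$. Proposition 4.1 then gives $\mu_b(r)\ge c_2(c_1r)^\alpha$. □

**Remark 4.1.** The assumptions hold for every infinite-dimensional Hilbert space, with $q=2$. They hold for $L_s[0,1]$, $1<s<\infty$, with $q=\max(s,2)$, since this space contains both $\ell_s$ and $\ell_2$. They also hold for the Sobolev spaces $W^{m,q}$ over a nonempty open subset of $\mathbb R^n$, for $2\le q<\infty$, where disjointly supported functions span $\ell_q$.

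## 5. Application to Perturbed Variational Inequalities

In this section, $X$ is $q$-convex. We call a tilt *good* if $A$ is conditioned there of every order $\theta<\alpha$. By Theorem 3.1, the good tilts are dense in $\Omega_A$.

Problem (1) is linked with the growth gages of Ref. 1 through the convex gap function

$$G_b(x):=\sup\{\langle a-b,x-y\rangle: y\in X,\ a\in A(y)\}.$$

When $S(b)$ is nonempty, $G_b$ is nonnegative and vanishes on $S(b)$. The critical order of growth of $G_b$ is $2q$, twice the power type of the space.

**Proposition 5.1.** Let $b$ be a good tilt, and let $m>2q$. There is $c>0$ such that

$$G_b(x)\ge c\min\big(\|x-x_b\|^m,\ \|x-x_b\|\big),\qquad x\in X .$$

For the operator of Proposition 4.1, no such estimate with $m<2q$ holds at any tilt.

**Proof.** Let $\theta:=1/(m-1)<\alpha$. Choose $r_0,C>0$ such that $B(b,r_0)\subset\Omega_A$ and $\omega_b(r)\le Cr^\theta$ for $r\le r_0$. Let $d:=\|x-x_b\|>0$, and choose a unit functional $e$ with $\langle e,x-x_b\rangle=d$. For $r\le r_0$ and $y\in S(b+re)$, we have

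$$G_b(x)\ge r\langle e,x-y\rangle\ge r(d-Cr^\theta).$$

The choice $r:=\min(r_0,(d/2C)^{1/\theta})$ proves the first assertion.

Now let $A=F$, and let $b$ be arbitrary. Given $r>0$, Proposition 4.1 provides $x$ with

$$\|F(x)-b\|\le r,\qquad r^\alpha/2\le\|x-x_b\|\le Cr^\alpha .$$

By (12), there are constants $C'$ and $C''$ such that

$$G_b(x)\le\sup_{s\ge0}(rs-cs^{2q})=C'r^{2q\alpha}\le C''\|x-x_b\|^{2q}.$$

Letting $r\to0$ proves the second assertion. □

A good tilt also makes the solution stable under perturbations of the operator and of the constraints. Let $E\subset X$ be nonempty, bounded, closed, and convex. Let $F:X\to X^*$ now be any continuous monotone map that is bounded on bounded sets. Consider the problem

$$x\in E,\qquad\langle F(x)-b,z-x\rangle\ge0,\quad\forall z\in E.\tag{13}$$

It has a solution for every $b$ (Ref. 17). It is problem (1) for $A=F+N_E$, where $N_E$ is the normal cone operator. Hence the good tilts are dense in $X^*$.

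**Proposition 5.2.** Let $b$ be a good tilt for (13), and let $0<s<1/(2q)$. There is a constant $M$ with the following property. Let $0<\delta\le1$, let $E'\subset X$ be at Hausdorff distance at most $\delta$ from $E$, and let $F':E'\to X^*$ satisfy $\|F'(x)-F(x)\|\le\delta$ on $E'$. Then every solution $x'$ of (13) with the data $(F',E',b)$ satisfies

$$\|x'-x_b\|\le M\delta^{s}.$$

**Proof.** Let $\theta:=s/(1-s)$, so that $\theta<\alpha$. As $E$ is bounded, there is $C$ such that $\omega_b(r)\le Cr^\theta$ for all $r>0$. We may suppose that $x'\ne x_b$. Choose a unit functional $e$ with $\langle e,x'-x_b\rangle=\|x'-x_b\|$. Let $r\in\,]0,1]$ and $y\in S(b+re)$.

We test the inequality for $y$ at a point of $E$ within $2\delta$ of $x'$, and the inequality for $x'$ at a point of $E'$ within $2\delta$ of $y$. This gives

$$\langle F(y)-b-re,x'-y\rangle\ge-M_1\delta,\qquad\langle F(x')-b,y-x'\rangle\ge-M_1\delta,$$

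where $M_1$ depends only on $F$, $E$, and $b$. Adding these inequalities and using the monotonicity of $F$, we get $r\langle e,x'-y\rangle\le2M_1\delta$. Hence,

$$\|x'-x_b\|\le2M_1\delta/r+Cr^\theta .$$

It remains to take $r:=\delta^{1-s}$. □

In a Hilbert space, every exponent below $1/4$ is thus available after an arbitrarily small tilt. Ref. 3 obtains the exponent $1/2$ under strong monotonicity.

## 6. Application to Fixed-Point Iterations

In a Hilbert space, the averaged iterates of a nonexpansive self-map of a bounded closed convex set need not converge in norm (Ref. 18). Polynomial rates are known when a Hölderian error bound is assumed (Ref. 19). Theorem 3.1 supplies this bound after an arbitrarily small translation, and the usual argument then applies.

**Proposition 6.1.** Let $X$ be a Hilbert space, and let $T:X\to X$ be nonexpansive with bounded range. For a dense set of $b\in X$, the map $T+b$ has a unique fixed point $x_b$, and every sequence defined by

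$$x_{n+1}:=\tfrac12\big(x_n+T(x_n)+b\big)$$

satisfies $\|x_n-x_b\|=O(n^{-s})$ for all $s<1/4$.

**Proof.** The operator $A:=I-T$ is monotone, continuous, and coercive. Hence it is onto, and its good tilts are dense in $X$. Let $b$ be one of them, and let $0<\theta<1/3$. Set

$$d_n:=\|x_n-x_b\|,\qquad\rho_n:=\|A(x_n)-b\| .$$

The parallelogram identity gives

$$d_{n+1}^2\le d_n^2-\rho_n^2/4 .$$

In particular, $(d_n)$ is bounded. Since $d_n\le\omega_b(\rho_n)$, there is $C$ such that $d_n\le C\rho_n^\theta$ for all $n$.

Let $y_n:=d_n^2$ and $\lambda:=1/\theta-1$. For some $c>0$, we get $y_{n+1}\le y_n-cy_n^{1+\lambda}$. Unless the sequence reaches $0$, the convexity of $y\mapsto y^{-\lambda}$ yields

$$y_{n+1}^{-\lambda}\ge y_n^{-\lambda}+\lambda c .$$

Therefore $d_n=O(n^{-1/(2\lambda)})$. As $\theta$ increases to $1/3$, $\lambda$ decreases to $2$. □

## 7. Conclusions

On a uniformly convex space, a monotone inclusion whose right-hand side is interior to the range of the operator acquires a Hölderian conditioner after an arbitrarily small tilt. In $q$-convex spaces containing $\ell_q$, the critical exponent is exactly $1/(2q-1)$, whereas convex minimization allows $1/(q-1)$. On $\ell_q$, convex–concave minimax problems have the same critical exponent as general monotone inclusions.

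Two questions are left open. The first is whether the critical exponent is always attained, that is, whether the logarithm in (4) can be dropped. The second concerns $\mathbb R^n$. There, Theorem 3.1 gives the exponent $1/3$, up to a logarithm, with a constant independent of $n$. Our examples use infinitely many coordinates, so that they do not decide whether a larger exponent is possible with such a constant.
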